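\documentclass[twocolumn,aps,prl]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Self-trapping of metadynamics at reflecting walls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the long-time behavior of Langevin metadynamics in a bounded
domain when the Gaussians are deposited without mirror images. For every free
energy and every choice of the parameters, a walker in a cube spends only a
finite total time away from the corners, and each coordinate crosses the cube
only $\log_2\ln t+O(1)$ times up to time $t$. In one dimension we obtain the
exact asymptotic recursion for the crossing times, and we show that the
histogram has no limit. With several walkers on an interval, two end up
frozen at opposite walls. In a smooth strictly convex domain a single walker
leaves the interior forever. All the results hold with probability one and
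assume no separation between the time scales of the walker and of the bias.
\end{abstract}

\maketitle

Many sampling methods accelerate a simulation by penalizing the states it has
already visited. In metadynamics \cite{lp} the penalty is a sum of Gaussians
left along the trajectory of a few collective variables (CVs). Bussi, Laio and
Parrinello \cite{blp} found the stationary distribution of this process for a
Langevin dynamics in a box, and deduced that the free energy estimate is
unbiased. Convergence has since been proved on closed manifolds for kernels
with finitely many modes \cite{bg,jlz}.

The solution of Ref.~\cite{blp} requires a small change in the original
algorithm: each Gaussian must be accompanied by its mirror images in the
walls. Without them errors appear near the boundary \cite{mlp}, and several
remedies are in use \cite{crespo,mdp}. The most complete analysis of the
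uncorrected algorithm that we know is due to Badanin and Rogacheva
\cite{br1,br2}. Following Ref.~\cite{dpv}, they replace the walker by its
instantaneous Boltzmann distribution. On an interval they prove that the
oscillation of the bias then grows linearly in time, and that the distribution
converges to a unique finite sum of point masses. For narrow Gaussians some of
these lie in the interior. They also observe in Langevin simulations that
instantaneous equilibrium eventually fails, and that the peaks come and go
\cite{br1}.

This leaves open what the walker itself does when the images are omitted. In
this Letter we show that it stops exploring. In a cube it is captured by the
corners, and each stay at a wall lasts roughly the square of the whole
preceding run. In one dimension we compute the constant in this law, and find
that the histogram oscillates forever between the two ends, in contrast with
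the averaged equation. We then treat round domains and multiple walkers, where
the trapping becomes permanent. A different kind of self-trapping was found
numerically by Grassberger for self-repelling lattice walks \cite{grass}.

We consider $N$ walkers with arbitrary starting points in a compact convex
domain $\Omega\subset\mathbb R^d$, normally reflected at its boundary. With
energies in units of the temperature,
\begin{subequations}\label{model}
\begin{align}
ds^j&=-D\nabla U_t(s^j)\,dt+\sqrt{2D}\,dW^j,\quad U_t=F+V_t,\\
V_t(s)&=\sum_{l=1}^N\int_0^t g(s-s^l(u))\,du .
\end{align}
\end{subequations}
The noises are independent and the free energy $F$ is any $C^2$ function. The
hill $g$ is radial, and we require only that
\begin{equation}\label{hill}
\nabla g(z)=-zK(z),\qquad K>0,\quad K\in C^1 .
\end{equation}
Gaussians of any height and width are of this form. The drift is bounded on
bounded time intervals, so Girsanov's theorem gives a solution that is unique
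in law. We set $D=1$ by rescaling $t\to Dt$ and $g\to g/D$.

We write $k=N\min K$ and $\kappa=N\max K$, the extrema being taken on
$\Omega-\Omega$, and
\[
\ell_t=\sqrt{(\ln t)/t}.
\]
The letters $c,C$ denote positive deterministic constants, $\asymp$ means that
a ratio lies between two such constants, and $\sim$ that it tends to one. All
statements about trajectories hold with probability one, and \emph{late} means
after some finite random time.

A rough argument, not used in the proofs, shows what to expect. All the hills
lie on one side of a wall, so they all push the walker toward it. A walker
that arrives at time $T$ finds a slope $\alpha\asymp T$. The hills it then
deposits are almost centered on the wall. They add a curvature
$-\lambda\asymp-t$ but almost no slope, so the barrier is $\alpha^2/2\lambda$.
By time $t$ the walker has made about $t^2$ attempts to cross it. According to
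Kramers \cite{kramers} it escapes when $\alpha^2/2\lambda\approx2\ln t$, that
is, at $t\asymp T^2/\ln T$.

The proof rests on two probabilistic estimates, after which one can argue path
by path. The first concerns the noise, and is a variant of the classical
results on Wiener increments \cite{cr}. For a scalar Wiener process define, by
integration by parts,
\[
Z_\lambda(u,v)=\sqrt{2\lambda}\int_u^v e^{-\lambda(r-u)}\,dW_r .
\]
Fix $\eta\in(0,1)$ and $\Lambda>1$. For all late $t$ and all
$\lambda\in[t/\Lambda,\Lambda t]$ the following hold.

(Z1) $|Z_\lambda(u,v)|\le(2+\eta)\sqrt{\ln t}$ for $0\le u\le v\le2t$.

(Z2) If $\lambda$ is an integer, some interval $[u,v]\subset[t,(1+\eta)t]$ has
$\lambda(v-u)\ge\ln t$ and $Z_\lambda(u,v)\ge(2-\eta)\sqrt{\ln t}$.

(Z3) For two independent noises, $Z_\lambda(u,v)$ and $Z'_\lambda(u',v')$ do
not both exceed $1.95\sqrt{\ln t}$ if $u,u'\le2t$ and $|u-u'|\le t^{3/5}$.

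To see this, divide $[0,2t]$ into cells of length $1/t$. Let $\zeta$ be the
supremum of $|Z_\lambda(u,v)|$ over $u$ in one cell, $v\ge u$ and the allowed
$\lambda$. By scaling, its law depends neither on $t$ nor on the cell. It is
finite, because for $t=1$ and the first cell it is at most
$C\sup_r|W_r|/(1+r)$. A finite supremum of centered Gaussian variables of
variance at most one satisfies $P(\zeta>z)\le e^{-(1-o(1))z^2/2}$ as
$z\to\infty$ \cite{ms}. There are $O(t^2)$ cells in (Z1) and $O(t^{3.6})$
pairs of cells in (Z3), and $1.95^2>3.8$. The failure probabilities are
therefore summable along the powers of two. The Borel--Cantelli lemma, with
slightly adjusted constants, gives (Z1) and (Z3) for all late $t$.

For (Z2) there are $t^{2-o(1)}$ disjoint intervals of length
$2\lambda^{-1}\ln t$. Each succeeds independently with probability
$t^{-(2-\eta)^2/2-o(1)}$, so all fail with probability at most $e^{-t^c}$.
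This is summable over the integers $t$ and $\lambda$, and real $t$ is covered
by decreasing $\eta$.

We also note the identity
$\sqrt{2\lambda}(W_v-W_u)=Z_\lambda(u,v)+\lambda\int_u^vZ_\lambda(r,v)dr$.
With $\lambda=t$ it turns (Z1) into
\begin{equation}\label{noise}
\sqrt2\,|W_v-W_u|\le3\ell_t\,[1+t(v-u)],\quad u\le v\le2t .
\end{equation}

The second estimate says that a walker cannot linger where the potential is
concave in one direction, whatever happens in the others. Let $n$ be an
integer time, and call $[n,n+\tau]$, with $\tau=\lfloor n^{1/4}\rfloor$, its
\emph{window}. A relatively open set $O\subsetneq\Omega$ is \emph{unstable} at
time $n$ if it carries a smooth unit vector field $Y$, tangent to
$\partial\Omega$ on $O\cap\partial\Omega$, such that
\begin{equation}\label{unstable}
\mathrm{div}\,[\,Y\,(Y\cdot\nabla U_n)\,]\le-kn/2\quad\text{on }O .
\end{equation}
We claim that, for a fixed $O$, at every late $n$ at which $O$ is unstable and
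for every $y>0$, the time $J(y)$ that a walker spends during the window at
distance at least $y$ from $\Omega\setminus O$ obeys
\begin{equation}\label{occ}
J(y)\le C\Big(1+\frac{\tau}{ny^2}\Big).
\end{equation}

To prove it, let $\pi$ be the probability measure proportional to $e^{-U_n}$,
and let $h=e^{U_n/2}\phi$ be a Lipschitz function vanishing outside $O$. From
$(a+b)^2\ge2ab$ we get
\[
(Y\cdot\nabla h)^2e^{-U_n}\ge\tfrac12(Y\cdot\nabla U_n)\,Y\cdot\nabla(\phi^2).
\]
Integration by parts produces no boundary term, so Eq.~\ref{unstable} gives
$\pi(|\nabla h|^2)\ge(kn/4)\pi(h^2)$. We take $h=\chi f$, where $f$ is smooth
and $\chi=\min\{1,\mathrm{dist}(s,\Omega\setminus O)/y\}$, and obtain
\[
\tfrac{kn}{8}\,\pi(\chi^2f^2)-\pi(|\nabla f|^2)\le y^{-2}\pi(f^2).
\]
Thus, if $L$ is the generator of the reflected diffusion in the frozen
potential $U_n$, the self-adjoint operator $L+kn\chi^2/8$ on $L^2(\pi)$ is at
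most $y^{-2}$.

Now condition on the history up to time $n$. Let $Q$ be the law under which
the chosen walker has no drift until $n+1/n$, and then moves in $U_n$. The
true drift differs from this by at most $Cn$ in the first period and $C\tau$
in the second. Since $\tau^3\le n$, Girsanov's formula gives
$E_Q(dP/dQ)^2\le e^{Cn}$. Under $Q$ the position at time $n+1/n$ has density
at most $Cn^{d/2}$, hence at most $e^{Cn}$ relative to $\pi$. The
Feynman--Kac formula then yields
\[
E_Q\,e^{knJ(y)/8}\le e^{Cn+\tau/y^2}.
\]
By the Markov and Cauchy--Schwarz inequalities, for $C'$ large the event
$knJ(y)/8>C'n+\tau/y^2$ has $P$-probability at most $e^{-n}$. This is summable
over $n$ and over the $O(n)$ relevant multiples $y$ of $1/n$. Other $y>1/n$
are rounded down, and for $y<1/n$ the bound is trivial. This proves
Eq.~\ref{occ}.

We now take the cube $\Omega=[0,S]^d$ of Ref.~\cite{blp}. Fix a coordinate
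$i$ and write $x^j_t=s^j_i(t)$, dropping $j$ when a single walker is meant.
Between reflections $dx=b\,dt+\sqrt2\,dW$, where by Eq.~\ref{hill}
\begin{align}
b_t&=\lambda_tx_t-A_t-\partial_iF,\label{drift}\\
\lambda_t&=\sum_l\int_0^tK(s^j(t)-s^l(u))\,du,\nonumber\\
A_t&=\sum_l\int_0^tx^l_u\,K(s^j(t)-s^l(u))\,du.\nonumber
\end{align}
In terms of the nondecreasing moment $M_t=N^{-1}\sum_l\int_0^tx^l_u\,du$,
\begin{equation}\label{bounds}
kt\le\lambda_t\le\kappa t,\qquad kM_t\le A_t\le\kappa M_t .
\end{equation}
These bounds do not involve the other coordinates. Each statement below has a
mirror version, with $x$ replaced by $S-x$ and $M_t$ by $\tilde M_t=St-M_t$.

We shall compare Eq.~\ref{drift} with linear drifts. If $b\ge\lambda(x-a)$ and
the walker does not touch $S$ during $(u,v)$, differentiating
$e^{-\lambda r}(x_r-a)$ gives
\begin{equation}\label{compare}
e^{-\lambda(v-u)}(x_v-a)\ge x_u-a+Z_\lambda(u,v)/\sqrt\lambda .
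\end{equation}
The reverse inequality holds if $b\le\lambda(x-a)$ and the walker does not
touch $0$.

To find unstable sets, let
$\sigma_t(p)=(Nt)^{-1}\sum_l\int_0^t|x^l_u-p|\,du$ be the spread of the
history around $p$. Since $\partial_i^2g=-K-z_i\partial_iK$,
\[
\partial_i^2U_n(s)\le C-kn+Cn\,[\,|s_i-p|+\sigma_n(p)\,].
\]
Hence there is $\varepsilon\in(0,S/3)$ with the following property. If $n$ is
large and $\sigma_n(p)\le\varepsilon$, every slab $\{p_-<s_i<p_+\}$ with
$p_\pm\in[0,S]$ and $|p_\pm-p|\le2\varepsilon$ is unstable, with $Y$ along the
$i$th axis. We apply Eq.~\ref{occ} to the countably many slabs whose ends are
rational multiples of $\varepsilon$, and to their mirror images.

Four properties of the motion at late times follow.

(A) \emph{Let $a\ge0$, and suppose that $b_r\ge kt(x_r-a)$ whenever
$r\in[t,t+1]$ and $x_r\ge a$. If $x_t\ge a+4\ell_t/\sqrt k$, the walker
touches $S$ within a time $\ln t/(kt)$. In particular it does so if}
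\begin{equation}\label{edge}
x_t\ge e_t:=C_0\,(M_t/t+\ell_t).
\end{equation}
Indeed, as long as $a\le x<S$, Eq.~\ref{compare} and (Z1) give
$x_v-a\ge e^{kt(v-t)}\ell_t/\sqrt k$. This prevents a return to $a$, and it
exceeds $S$ after the stated time. For the last assertion take
$a=(\kappa M_{t+1}+\max|\nabla F|)/(kt)$ and $C_0\ge1$ large. From now on we
fix $\rho=\varepsilon/(4C_0)$.

(B) Let $C_1=(4\kappa+6)/k$. We say that a walker is \emph{held} at $0$ at
time $t$ if it touched $0$ at a late time $t_0\le t$ and
$M_r\ge C_1r\ell_r$ throughout $[t_0,t]$. \emph{A held walker satisfies
$x_t<4\ell_t$.}

Otherwise let $v$ be the first time after $t_0$ with $x_v=4\ell_v$. Let $u$ be
the later of $v-1$ and the last zero before $v$. On $[u,v]$,
Eq.~\ref{bounds} gives $b_r\le-5r\ell_r\le-4v\ell_v$. By Eq.~\ref{noise},
\[
4\ell_v\le x_u+3\ell_v-v\ell_v(v-u),
\]
which is false both when $x_u=0$ and when $u=v-1$.

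(C) \emph{If $M_{t_0}\le\rho t_0$ and no walker touches $S$ during $[t_0,t)$,
then}
\begin{equation}\label{slope}
M_t\le(1+Ct_0^{-1/4})\,M_{t_0}+C\sqrt t .
\end{equation}
To prove this, cut $[\lceil t_0\rceil,t-1]$ into consecutive windows. The
time left over changes $M$ by $O(t^{1/4})$. By (A), all the walkers satisfy
$x_r<e_r$ in these windows. Suppose that $M_n\le2\rho n$ at the start of one
of them. Then $x\le\bar e:=C_0M_n/n+2C_0\ell_n<\varepsilon$ throughout it.
Moreover $\sigma_n(0)=M_n/n\le\varepsilon$, so the slab
$\{0<s_i<2\varepsilon\}$ is unstable, and the distance to its complement is
$x$. Therefore
\begin{align*}
\int_n^{n+\tau}x_r\,dr
&\le\int_0^{\bar e}\min\Big\{\tau,\;C+\frac{C\tau}{ny^2}\Big\}\,dy\\
&\le C\frac{M_n}{n}+C\frac{\tau}{\sqrt n},
\end{align*}
where we used $\ell_n\le\tau/\sqrt n$. Thus
$M_{n+\tau}\le(1+C/n)M_n+C\tau/\sqrt n$. This is at most $2\rho(n+\tau)$, so
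the supposition propagates to the next window. Over the windows, $1/n$ sums to
$O(t_0^{-1/4})$ and $\tau/\sqrt n$ to $O(\sqrt t)$, which gives
Eq.~\ref{slope}.

(D) \emph{Suppose that $b\ge\lambda(x-a)$ on $[t,(1+\eta)t]$, where
$\lambda\asymp t$ is an integer and
$0\le a\sqrt\lambda\le(2-2\eta)\sqrt{\ln t}$. Then the walker touches $S$ in
this interval. In particular it touches $S$ during $[t,2t]$ if
$M_{2t}\le c_1t\ell_t$, where $c_1=\sqrt k/(2\kappa)$.}

If it did not, Eq.~\ref{compare} on the interval given by (Z2) would yield
$x_v-a\ge\eta t\sqrt{(\ln t)/\lambda}>S$. The special case follows with
$\lambda=\lfloor kt\rfloor$ and $\eta=1/2$.

We next show that the walls cannot be avoided. Call $T$ a \emph{capture} at
$0$ if some walker touches $0$ at time $T$ and $M_T\ge\rho T$, and similarly
at $S$. Observe first that
\begin{equation}\label{star}
M_{t_0}\le\rho t_0,\ t_0\text{ late}\ \Longrightarrow\
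\text{a capture at $S$ follows.}
\end{equation}
Indeed, if $S$ were never touched again, (C) would give $M_t=O(\sqrt t)$,
contradicting (D). At the first touch $T\ge t_0$, (C) gives $M_T\le2\rho T$,
so that $\tilde M_T\ge\rho T$.

We claim that \emph{both walls are touched at arbitrarily late times}. Suppose
that $S$ is not. By Eq.~\ref{star}, $M_t>\rho t$ at all late times, and so
$p=\limsup_t\max_jx^j_t$ is at least $\rho$. Choose a walker and a sequence of
times $t\to\infty$ along which $x_t\to p$ and $\sigma_t(p)$ has a limit
$\sigma$. The part of the history above $p$ contributes $o(1)$ to
$\sigma_t(p)$, so $\sigma\le p$.

If $\sigma>0$, Eq.~\ref{drift} gives
$b_r\ge\lambda_r(x_r-p)+(k\sigma-o(1))r$ on $[t,t+1]$. Then (A) applies with
$a=p-k\sigma/(2\kappa)$, and $S$ is touched, a contradiction.

If $\sigma=0$, no walker tends to $0$, since that would force
$\sigma\ge p/N$. But a walker touching $0$ at a late time would be held there
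forever. So $0$ is not touched at late times either, and the mirror version of
Eq.~\ref{star} gives $p=\lim M_t/t\le S-\rho$ along the sequence. A fixed slab
around $p$ is then unstable at $n=\lceil t\rceil$. By Eq.~\ref{occ}, there is
a fixed $y>0$ such that $|x_r-p|\ge y$ at some time $r$ of the window. On
$[r,r+1]$ the spread is still $o(1)$, so $b=\lambda_r(x-p)+o(r)$. Property (A)
with $a=p+y/2$, or its mirror version, drives the walker to a wall. This
contradiction proves the claim.

It follows that \emph{there are arbitrarily late captures}. If
$\rho t<M_t<(S-\rho)t$ at all late times, every late touch is a capture.
Otherwise Eq.~\ref{star} or its mirror version applies.

We can now follow a single walker, $N=1$. Let $T$ be a late capture, say at
$0$, and let $T'$ be the next touch of $S$. Since $M_r\ge\rho T$ for $r\ge T$,
the walker is held at least until $T^*=cT^2/\ln T$. By (B),
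$M_{T^{3/2}}=M_T+o(T)$. We may therefore apply (C) with $t_0=T^{3/2}$:
\[
M_T\le M_t\le(1+o(1))M_T+C\sqrt t,\qquad T\le t\le T'.
\]
As $M_T\le ST$, property (D) forces $T'\le CT^2/\ln T$. Hence
\begin{equation}\label{step}
T'\asymp T^2/\ln T,\qquad M_{T'}\sim M_T=o(T').
\end{equation}
In particular $T'$ is a capture at $S$, and the argument repeats forever. Up
to $T^*$ we have $x_t<4\ell_t$. From $T^*$ to $T'$ we have
$M_t\le CT\le Ct\ell_t$, so that $e_t\le C\ell_t$. By (A), the walker can
exceed this level only during a final period of length $C\ln T'/T'$.

Let $T_0$ be the first time the coordinate touches a wall, and $T_{m+1}$ the
first time after $T_m$ at which it touches the opposite one. The final periods
just described have summable lengths. We have thus proved that \emph{for one
walker in a cube of any dimension, for every $F$ and every hill satisfying
Eq.~\ref{hill}, each coordinate obeys}
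\begin{equation}\label{main1}
T_{m+1}\asymp\frac{T_m^2}{\ln T_m}
\end{equation}
\emph{for all large $m$, and}
\begin{equation}\label{main2}
\int_2^\infty\mathbf 1\{\mathrm{dist}(s(t),\text{corners})>C\ell_t\}\,dt<\infty .
\end{equation}
An infinitely long run therefore spends only a finite time outside any
neighborhood of the corners. The numbers $y_m=\ln(T_m/\ln T_m)$ tend to
infinity and satisfy $y_{m+1}=2y_m+O(1)$. Hence $y_m=\xi2^m+O(1)$ for a random
$\xi>0$, and the number of crossings up to time $t$ differs from
$\log_2\ln t$ by a bounded amount.

In one dimension the constant in Eq.~\ref{main1} can be computed. We describe
the moment of escape for general $N$, since it will be needed again.

(E) \emph{Let $d=1$. Consider times $T\to\infty$ such that a walker touches
$S$ at $T$, none does during $[T/2,T)$, and
$M_{T/2}\sim M_T\asymp T\ell_T$. Then}
\begin{equation}\label{escape}
V_T'(0)^2\sim4NK(0)\,T\ln T,
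\end{equation}
\emph{and all the other walkers stay below $C\ell_T$ during
$[T,T+T^{0.55}]$.}

Put $\alpha=V_T'(0)=\sum_l\int_0^Tx^l_uK(x^l_u)du$, $\mu=NK(0)$ and
$\Gamma=\alpha/\sqrt{\mu T\ln T}\asymp1$. We must show that $\Gamma\to2$. By
(A), all the walkers are below $C\ell_T$ during $[T/2,T-1]$. The ratio
$K(x-x')/K(x')$ tends to one uniformly in $x'$ as $x\to0$, and $M_r=o(T)$ up
to $r=T+T^{0.55}$. Therefore, for a walker at height $O(\ell_T)$ at a time
$r\in[T/2,T+T^{0.55}]$,
\[
\lambda_r\sim\mu r,\qquad A_r\ge(1-o(1))\alpha,
\]
and $A_r\sim\alpha$ if $r\le T$.

Fix a small $\eta$ and let $t=(1-2\eta)T$. On $[t,(1+\eta)t]$ we have
$b\ge\lambda(x-a)$, with $\lambda=\lfloor(1-3\eta)\mu T\rfloor$ and
$\lambda a=(1+\eta)\alpha$. No walker touches $S$ in this interval, so (D)
gives $\Gamma\ge2-O(\eta)$.

For the opposite bound take $\lambda=(1+\eta)\mu T$ and
$\lambda a=(1-\eta)\alpha$. Then $b\le\lambda(x-a)$ whenever $x\le a$ during
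$[T/2,T+T^{0.55}]$. Apply Eq.~\ref{occ} to $\{0<x<2\varepsilon\}$ with
$y=C_2/\sqrt T$ and $C_2$ large. It shows that each walker is below $y$ at
some time in $[T-3T^{1/4},T-1]$. Suppose that it next reaches $a$ at a time
$v\le T+T^{0.55}$, and let $u$ be its last visit to $y$ before $v$. The
reverse of Eq.~\ref{compare} gives
\[
Z_\lambda(u,v)\ge(a-y)\sqrt\lambda\ge(\Gamma-O(\eta))\sqrt{\ln T}.
\]
This applies to the escaping walker, so (Z1) gives $\Gamma\le2+O(\eta)$. For
small $\eta$ the right side exceeds $1.95\sqrt{\ln T}$, so by (Z3) no second
walker reaches $a$. This proves (E).

For $N=1$, Eq.~\ref{step} shows that (E) applies at each late arrival
$T_{m+1}$ at $S$. It also shows that $\tilde M_{T_m}=o(T_m)$ and
$M_{T_{m+1}}-M_{T_m}=o(T_m)$. The slope is thus produced by the previous stay
at $S$:
\[
\alpha\sim SK(S)\,T_m=|g'(S)|\,T_m .
\]
Arrivals at $0$ are symmetric. Using $K(0)=|g''(0)|$ and
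$\ln T_{m+1}\sim2\ln T_m$ in Eq.~\ref{escape}, we find that \emph{for one
walker on an interval}
\begin{equation}\label{sharp}
T_{m+1}\sim\gamma\,\frac{T_m^2}{\ln T_m},\qquad
\gamma=\frac{g'(S)^2}{8|g''(0)|}.
\end{equation}
This relation is unchanged when the rescaling by $D$ is undone, so it depends
neither on the free energy nor on the diffusion coefficient. The numbers
$\ln[\gamma T_m/(2\ln T_m)]$ now double up to $o(1)$, whence
\begin{equation}
T_m\sim\frac{2}{\gamma}\,\xi2^m\exp(\xi2^m).
\end{equation}
To leading order, the noise and the free energy enter the late crossing times
only through the single number $\xi$.

At a time $t\in[T_m,T_{m+1}]$ the normalized histogram has, up to $o(1)$, mass
$T_m/t$ next to the previous wall and the rest next to the current one. Its
weak limit points are therefore \emph{exactly the measures
$\theta\delta_0+(1-\theta)\delta_S$ with $0\le\theta\le1$}. Neither the
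convergence nor the interior masses of the averaged equation \cite{br2} carry
over to Eq.~\ref{model}, however small the hills are. Along the crossing times
$V_t(s)/t$ approaches $g(s)$ and $g(s-S)$ alternately, so the error in the
estimate of $F(S)-F(0)$ swings between $\pm[g(0)-g(S)+o(1)]\,t$. No trajectory
can produce a larger error. Along the same times, the time average of the bias
has half this error.

For Gaussians of height $w$ and width $\delta s$, deposited at rate $1/\tau_G$
at inverse temperature $\beta$,
\[
\gamma=\frac{\beta w}{8\tau_G}\,\frac{S^2}{\delta s^2}\,e^{-S^2/\delta s^2}.
\]
For narrow hills this is very small, and Eq.~\ref{sharp} can describe only
extremely long runs. We have not estimated when it sets in. The trap itself,
however, is local and admits a finite-time bound. Take $d=N=1$ and Gaussian
hills. Suppose that at a stopping time the walker is at $0$, with
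$U'(0)=\alpha>0$ and $U''\ge-H$, $H\ge0$. Fix a duration $\theta$, put
$\lambda=H+|g''(0)|\theta$, and assume $B=\alpha^2/2\lambda\ge1$ and
$a=\alpha/\lambda\le S$. Then, with $D$ restored,
\begin{equation}\label{finite}
P(\text{reach $a$ within time }\theta)\le5D\theta\alpha^2e^{-B}.
\end{equation}
Indeed, new hills can only increase $U'(0)$, and $g''\ge g''(0)$. Hence
$U'\ge\Phi'$ throughout this period, where $\Phi=\alpha x-\lambda x^2/2$. For
$h(x)=\int_0^xdy\,e^{\Phi(y)}\int_0^ye^{-\Phi}$, the process $h(x_t)-Dt$ is
then a supermartingale. Restricting the outer integral to $[a-1/\alpha,a]$
gives $h(a)\ge e^{B-1}(1-e^{-1})/\alpha^2$, and Eq.~\ref{finite} follows by
optional stopping.

The shape of the domain changes the outcome. \emph{Let $d\ge2$ and $N=1$, and
let $\Omega$ be strictly convex with smooth boundary. Then at all late times}
\begin{equation}\label{round}
\mathrm{dist}(s(t),\partial\Omega)<4\ell_t .
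\end{equation}
The reason is that the walker can slide along the wall, and so keeps renewing
the slope that holds it.

We first show that the history cannot concentrate. Now let
$\sigma_t(p)=t^{-1}\int_0^t|s(u)-p|\,du$ for $p\in\Omega$. Since $d\ge2$, a
finite cover by charts shows that every sufficiently small set
$O=\{s\in\Omega:|s-p|<2\varepsilon\}$ carries a unit field $Y$ tangent to the
boundary, with uniformly bounded derivatives. If $\sigma_n(p)\le\varepsilon$,
then on $O$ we have $|\nabla U_n|\le C\varepsilon n+C$, and the Hessian of
$U_n$ is at most $(C\varepsilon-k)n+C$. For a small fixed $\varepsilon$ the
set $O$ is thus unstable. By Eq.~\ref{occ} the walker spends a bounded time
within $\varepsilon$ of $p$, so $t\sigma_t(p)$ grows by at least
$\varepsilon\tau/2$ during the window. If instead $\sigma_n(p)>\varepsilon$,
then $\sigma_{n+\tau}(p)\ge\varepsilon/2$. Induction over consecutive windows
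starting at a late $n_0$ gives $n\sigma_n(p)\ge\varepsilon(n-n_0)/2$. Since
$\sigma_t$ is $1$-Lipschitz in $p$, a finite net of points yields
\begin{equation}\label{spread}
\min_p\sigma_t(p)\ge\varepsilon/4\quad\text{at all late times.}
\end{equation}

Next, the boundary is touched at arbitrarily late times. Place the origin
outside $\Omega$ and let $R=\limsup|s(t)|$. For $|s|\ge R-\eta$ and
$|s'|\le R+\eta$,
\[
2s\cdot(s-s')\ge|s-s'|^2-4R\eta .
\]
For small $\eta$, Eqs.~\ref{hill} and~\ref{spread} then show that $|s(t)|$ has
drift at least $ct$ in the region $|s|\ge R-\eta$. Start at a late time $t$
with $|s(t)|\ge R-\eta/2$, and apply Eq.~\ref{noise} to the radial noise.
Until it touches the boundary the walker remains in this region, and
$|s(v)|\ge|s(t)|-3\ell_t+ct(v-t)/2$. It must therefore touch the boundary
before $t+1$.

Finally, let $\nu$ be the outward normal at $q\in\partial\Omega$. By strict
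convexity and compactness, $(q-s')\cdot\nu$ is nonnegative on $\Omega$, and is
at least $c$ when $|q-s'|\ge\varepsilon/8$. By Eq.~\ref{spread} a fixed
fraction of the history is that far from $q$. Hence
$-\nabla V_t(q)\cdot\nu\ge ct$. The second derivatives of $V_t$ are $O(t)$, so
the distance to the boundary has drift at most $-ct$ in a layer of fixed
width. The proof of (B), applied to this distance and to the normal component
of the noise, gives Eq.~\ref{round}.

We last consider multiple walkers. With mirror images the stationary error is
independent of their number \cite{blp}. Without the images, a second walker
makes the trap permanent. \emph{For $d=1$ and $N\ge2$ there are two walkers
$j,l$ such that}
\begin{equation}\label{freeze}
s^j(t)\to0,\qquad s^l(t)\to S .
\end{equation}
In particular, for $N=2$ there are only finitely many crossings.

It is enough to find one time at which a walker is held at each wall. By (B),
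$M$ and $\tilde M$ then grow at rate at least $S/(2N)$, which is faster than
$C_1t\ell_t$, and both walkers remain held forever.

Suppose that there is no such time. Take a sequence of captures $T\to\infty$,
say at $0$. Let $t_1\le\infty$ be the first time after $T$ at which
$M_t=C_1t\ell_t$. The captured walker is held until $t_1$, and
$t_1\ge cT^2/\ln T$. Let $T'$ be the first touch of $S$ from $2T$ on, which we
know to be finite. If $T'\le t_1$, the held walker alone makes
$\tilde M_{T'}\ge cT'$, so a walker is held at each wall. Hence $t_1<T'$.

Applying (C) from $t_1/4$, and then (D), we get $T'\le Ct_1$ and
$M_{T'/2}\sim M_{T'}\asymp T'\ell_{T'}$. Thus (E) applies at $T'$. One walker
is captured at $S$, where it is held far beyond $t_2=T'+(T')^{0.55}$, while
the others stay below $C\ell_{T'}$ until $t_2$. On $[t_2-1,t_2]$ the walker at
$S$ has raised $M$ to at least $c(T')^{0.55}\gg T'\ell_{T'}$. The others then
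have drift at most $-c(T')^{0.55}$. By Eq.~\ref{noise} they touch $0$ in this
interval, and are held there. This contradiction proves Eq.~\ref{freeze}.

In conclusion, the mirror images of Ref.~\cite{blp} do more than correct an
error near the boundary. Without them, a dynamics designed to avoid its own
past ends up at the corners of a cube, for doubly exponential times, or on the
boundary of a round domain forever. We have assumed reflecting walls,
continuous deposition at a constant rate, and hills whose tails are not
truncated. The proofs use neither a stationary distribution nor positive
definiteness of the kernel, and the occupation bound of Eq.~\ref{occ} may be
useful for other adaptive methods whose bias grows without limit.

\end{document}
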